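# Jointly Sampled Private Quantiles and Directed Polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** JointExp, due to Gillenwater, Joseph, and Kulesza, releases $m$ quantiles with one call to the exponential mechanism. The standard analysis bounds its rank error by $O(m\log(n)/\varepsilon)$, and its chain structure suggests that the truth is the random walk rate $\sqrt m/\varepsilon$. However, on i.i.d. data the random gaps between data points turn the error vector into a directed polymer. We prove that for $\varepsilon^{-2}\ll m\ll\varepsilon^{-5/2}$ the rank errors, divided by $4(m/\varepsilon)^{2/3}$, converge to the directed geodesic of the Kardar–Parisi–Zhang (KPZ) class. For every $\varepsilon\le1$ we prove a lower bound of order $m^{3/5}/\varepsilon^{4/5}$, on average over the sample size. Finally, we show that the best utility function of the ranks has error $\tilde\Theta(1/\varepsilon+m^{1/3}/\varepsilon^{2/3})$.

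## 1 Introduction

Analysts rarely want just one quantile, and estimating many of them separately divides the privacy budget. Gillenwater, Joseph, and Kulesza [9] avoid this with JointExp, which scores a whole vector of estimates by how well it splits the data into bins of the desired sizes.

The probability that JointExp picks a given vector of ranks has two factors: the score, and the product of the widths of the $m$ gaps between data points that those ranks select. The second factor looks harmless, and the accuracy discussion in [9] sets it aside by taking all gaps equal. The errors then form a random walk pinned at both ends, of size $\sqrt m/\varepsilon$.

A small example shows why the widths may matter. Sliding all estimates over by one rank changes the first factor by at most $e^{\varepsilon/2}$. If $m=100$ and the new gaps are 10% wider, the second factor grows more than 13,000-fold.

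In this work, we ask what the ordinary randomness of the gaps in an i.i.d. sample does to a joint exponential mechanism. We find that it changes the exponent of the error, even for uniform data and however large the sample is.

### 1.1 Contributions

1. We find the limiting distribution of JointExp's rank errors on both sides of a transition at $m\approx\varepsilon^{-2}$ (Section 3.2). Below it, they are Gaussian of size $\sqrt m/\varepsilon$. Above it, as long as $m\ll\varepsilon^{-5/2}$, they are $4(m/\varepsilon)^{2/3}$ times the directed geodesic.
2. For every $\varepsilon\le1$ and all large $m$, we show that a constant fraction of the errors are $\Omega(m^{3/5}/\varepsilon^{4/5})$, on average over $m+1$ consecutive sample sizes (Section 3.3). The independent $(\varepsilon,\delta)$-private baseline of [9] has error $\tilde O(\sqrt m/\varepsilon)$ when $n$ and $1/\delta$ are polynomial in $m$. At fixed $\varepsilon$, JointExp is thus eventually worse by a polynomial factor.
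3. We determine the best error of any utility function of the ranks, up to logarithmic factors (Section 4).

The exact limit requires $\varepsilon\to0$. For fixed $\varepsilon$ we prove only the lower bound for JointExp.

### 1.2 Related Work

The generic guarantee used in [9] bounds the total error in the bin sizes by $O(m\log(n)/\varepsilon)$, which gives the same bound for each rank error. Lalanne et al. [15] proved that JointExp is consistent for continuous distributions and can be inconsistent when there are atoms. We know of no earlier sharp rate, or superdiffusive lower bound, for smooth distributions. Kaplan, Schnapp, and Stemmer [13] and Imola et al. [11] achieve polylogarithmic error using many separately normalized calls to the exponential mechanism. Section 4 shows that no single call with a rank utility can match them.

The polymer exponent $2/3$ was predicted by Huse and Henley [10]. Alberts, Khanin, and Quastel [1] introduced the continuum polymer and the chaos comparison that we make quantitative. Their regime corresponds to $m\asymp\varepsilon^{-2}$. Krishnan and Quastel [14] and Ransford [19] go beyond that regime for the free energy of nearest-neighbor polymers, by comparison with a solvable model having the same steps. Our steps differ and we need the whole path, so we couple to the continuum polymer instead.

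The exponent $3/5$ comes from balancing the cost of a shear against the fluctuations of the environment, as in [3, 16, 18]. Our lattice has no small shears, and averaging over $n$ takes their place. In Section 4, the lower bound is an Imry–Ma argument [2, 12]. The upper bound combines binary tree noise [4, 8], which [11] also applies to ranks, with concentration of the free energy in the spirit of [7].

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, $M=m+1$, $q_j=j/M$, and $n\ge(m/\varepsilon)^3$. The database $X$ has $n$ i.i.d. points from a fixed density $f$. We assume that $f$ is supported on an interval inside the public range $[a,b]$ and that $\log f$ is Lipschitz on that interval. Limits are taken as $m\to\infty$, and probabilities include the randomness of $X$. The constants $c,C>0$ may change from line to line.

Outputs are vectors $a\le o_1\le\dots\le o_m\le b$. The *rank error* of $o_j$ is
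$$r_j=|\{x\in X: x<o_j\}|-q_jn\ \in\ \Lambda_j:=\mathbb Z-q_jn .$$
Set $r_0=r_M=0$ and $\Lambda=\Lambda_1\times\dots\times\Lambda_m$. Let $r^*$ be the point of $\Lambda$ in $[0,1)^m$.

**Definition 1.** A *rank mechanism* is an exponential mechanism [17] whose utility $u$ depends on $(X,o)$ only through $r$. Its Lebesgue density is proportional to $W(r)=\exp(\varepsilon u/2\Delta_u)$, where $\Delta_u$ is at least the sensitivity of $u$ under swapping one point. *JointExp* is the rank mechanism with
$$W(r)=\exp\Big(-\lambda\sum_{j=1}^M|\nabla_j|\Big),\qquad \nabla_j=r_j-r_{j-1},\qquad \lambda=\varepsilon/4 .$$

We will also need the continuum polymer. Let $p_t$ be the $N(0,t)$ density and $\xi$ a space-time white noise. The fundamental solution of $\partial_t\mathcal Z=\frac12\partial_y^2\mathcal Z+\mathcal Z\xi$ is
$$\mathcal Z(x,s;y,t)=\sum_{k\ge0}\int_{s<t_1<\dots<t_k<t}\int_{\mathbb R^k}\prod_{i=0}^k p_{t_{i+1}-t_i}(z_{i+1}-z_i)\prod_{i=1}^k\xi(dt_i\,dz_i),$$
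where $(t_0,z_0)=(s,x)$ and $(t_{k+1},z_{k+1})=(t,y)$. The continuum polymer $V_T$ is a path on $[0,T]$ from $0$ to $0$. Given $\xi$, its values at times $0=t_0<\dots<t_K=T$ have density $\prod_l\mathcal Z(x_{l-1},t_{l-1};x_l,t_l)/\mathcal Z(0,0;0,T)$. The *directed geodesic* $\Pi$ is the geodesic of the directed landscape [6] from position $0$ at time $0$ to position $0$ at time $1$.

**Lemma 1** (Das and Zhu [5], Wu [22])**.**

1. The law of $\mathcal Z(x,s;y,t)/p_{t-s}(y-x)$ depends only on $t-s$.
2. For $t\ge1$ and $u>0$, $\ \mathbb P[|\log\mathcal Z(0,0;0,t)+t/24|\ge ut^{1/3}]\le Ce^{-cu^{3/2}}$.
3. As $T\to\infty$, the law of $T^{-2/3}V_T(T\,\cdot)$, averaged over $\xi$, converges in $C[0,1]$ to that of $2^{1/3}\Pi$.

These are Proposition 2.2 and Theorem 1.9 of [5], with their geodesic of duration $\sqrt2$ rescaled to duration $1$. That theorem assumes convergence of the KPZ sheet to the Airy sheet, which was proved in [22]; see also [21, Theorem 5.6].

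**Lemma 2** (Rio [20])**.** The standardized sum $S$ of $B$ i.i.d. exponential variables can be coupled to a standard Gaussian $G$ so that $\mathbb E(S-G)^2\le C/B$.

## 3 JointExp as a Polymer

In Section 3.1, we replace the data by independent weights. In Section 3.2, we compare the resulting model to the continuum polymer. In Section 3.3, we study it directly at fixed $\varepsilon$.

### 3.1 Initial Reduction

**Definition 2.** Let $\omega(j,x)$, for $j\in[m]$ and $x\in\Lambda_j$, be independent mean-one exponential variables. We call $\omega(j,\cdot)$ *row* $j$. The *polymer* of $W$ is the random distribution $\mu(r)\propto W(r)\prod_j\omega(j,r_j)$ on $\Lambda$. Its *law* is $\mathbb E\mu$.

**Lemma 3.** Let $w_0=\lceil m\log^3(n)/\varepsilon\rceil$.

1. $X$ and $\omega$ can be coupled so that the following holds with probability $1-o(1)$. Uniformly over $\|r\|_\infty\le w_0$, the outputs with error vector $r$ have volume $(1+o(1))\prod_j\omega(j,r_j)$ times a factor that does not depend on $r$.
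2. If $W(r)\le W(r^*)\,n^{Cm}\exp(-c\varepsilon\|r\|_\infty/\log m)$ on $\Lambda$, then the law of the mechanism's errors is within total variation $o(1)$ of the polymer's law.

The proof appears in Appendix A. JointExp meets the condition, because $W(r)\le e^{-2\lambda\|r\|_\infty}$ and $W(r^*)\ge e^{-\lambda M}$. For the rest of this section we work with its polymer. We first show that a single row has little effect.

**Lemma 4.** Suppose that some rows, possibly none, have been replaced by all ones. Replacing one more row changes the polymer's law by at most $\sqrt\lambda$ in total variation. Also, in the original polymer, $\mathbb P[\nabla_j=x]\le2\lambda$ for all $j$ and $x$.

*Proof.* Let $\mu$ and $\nu$ be the polymers before and after replacing row $j$. Under $\nu$, given the other coordinates, adjacent values of $r_j$ have probabilities within a factor $e^{2\lambda}$. Each value therefore has conditional probability at most $\tanh\lambda\le\lambda\le1/4$.

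Write $\nu_x=\nu(r_j=x)$ and $S=\sum_x\nu_x\omega(j,x)$, so that $\mu(r)=\nu(r)\omega(j,r_j)/S$. Since $\nu$ is independent of row $j$,
$$\sum_r|\mathbb E\mu(r)-\mathbb E\nu(r)|\le\mathbb E\sum_r\nu(r)\omega(j,r_j)\,|1/S-1|=\mathbb E|1-S|\le\sqrt\lambda. \tag{1}$$

For the second claim, dropping the term $x$ from $S$ and using concavity of the logarithm gives
$$\mathbb E\Big[\frac{\omega(j,x)}S\,\Big|\,\nu\Big]\le\int_0^\infty\prod_{y\ne x}(1+u\nu_y)^{-1}du\le\int_0^\infty(1+u/4)^{-3}du=2 .$$
Thus $\mathbb E\mu\le2\,\mathbb E\nu$. Under $\nu$, both $\nabla_j$ and $\nabla_{j+1}$ take each value with probability at most $\lambda$. ∎

### 3.2 Scaling Limit

**Theorem 1.** The rank errors of JointExp satisfy the following.

1. If $m\varepsilon^2\to0$, then $\varepsilon\, r_{\lfloor tM\rfloor}/\sqrt{32m}\Rightarrow N(0,t(1-t))$ for each $t\in(0,1)$.
2. If $m\varepsilon^2\to\infty$ and $m\varepsilon^{5/2}\to0$, then, interpolating $r$ linearly,
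$$\Big(\frac{r_{tM}}{4(m/\varepsilon)^{2/3}}\Big)_{0\le t\le1}\Longrightarrow\ \Pi\qquad\text{in }C[0,1].$$

In the second case, the maximum and average absolute errors, divided by $4(m/\varepsilon)^{2/3}$, therefore converge in law to $\max|\Pi|$ and $\int_0^1|\Pi|$.

The proof needs some notation. In both cases $\varepsilon\to0$. Set
$$h=\lambda/\sqrt2,\qquad N=h^{-2}=32/\varepsilon^2,\qquad T=M/N,$$
and measure errors by $z_j=hr_j$, indexing $\omega$ accordingly. The *free walk* has i.i.d. steps that take each value $u\in h(\mathbb Z-n/M)$ with probability proportional to $e^{-\sqrt2|u|}$. The polymer is this walk, conditioned on $z_M=0$ and reweighted by $\omega$. Let $\Phi$ be the moment generating function of one step, and let $P_\ell(z)$ be $h^{-1}$ times the probability that $\ell$ steps sum to $z$.

**Lemma 5.** Let $h$ be small. For complex $|\zeta|\le1$, $\log\Phi(\zeta)=\zeta^2/2+O(|\zeta|^4+h^2|\zeta|)$. Moreover, for $1\le\ell\le3N$, real $|\alpha|\le\frac12\ell^{-1/3}$, and every $z\in h(\mathbb Z-\ell n/M)$,
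$$|P_\ell(z)-p_\ell(z)|\le C\ell^{-5/6}e^{-\alpha z+\ell\alpha^2/2}.$$

Next, consider a *block* from row $j$ to row $j+L$. Let $[x]$ denote $x$ rounded down to the lattice of the relevant row. For the free walk started from $z_j=[x]$, define
$$Z(x,y)=h^{-1}\,\mathbb E_{\rm walk}\Big[\mathbf 1\{z_{j+L}=[y]\}\prod_{j<i<j+L}\omega(i,z_i)\Big].$$
Let $\mathcal Z_h$ be $\mathcal Z$ with $\xi$ replaced by $\sqrt h\,\xi$. By scaling, this field has the law of $h\mathcal Z(hx,s/N;hy,t/N)$.

**Lemma 6.** For small $h$, there is a coupling of row $i$ of $\omega$ with $\xi$ on the time interval $[i,i+1)$, independent over $i$, with the following property. If $N\le L\le3N$ and $|y-x|\le L^{2/3}/4$, then
$$\|Z(x,y)-\mathcal Z_h(x,j;y,j+L)\|_{L^2}\le C\sqrt h\;p_L(y-x).$$
Also, if $L\le N$, then $\operatorname{Var}Z(0,0)\le C\sqrt{L/N}\,p_L(0)^2$.

Both lemmas are proved in Appendix A. Second moments grow exponentially with the number of blocks, so we cannot compare the whole polymers in $L^2$. We instead exchange one block at a time, which makes the errors add.

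*Proof of Theorem 1.* For part 1, use one block with $L=M$. As in (1), the polymer's law is within total variation $\mathbb E|1-Z(0,0)/P_M(0)|$ of the free walk conditioned on $z_M=0$. By Lemmas 5 and 6, this is $O(T^{1/4})=o(1)$. The conditioned walk has $z_j=z$ with probability $hP_j(z)P_{M-j}(-z)/P_M(0)$. Lemma 5 with $\alpha=0$ and Scheffé's lemma give the Gaussian limit.

In part 2, we have $T\to\infty$ and $T\sqrt h\to0$.

**Checkpoints.** Choose rows $0=j_0<\dots<j_K=M$ with spacings $L_l\in[N,3N]$, so that $2\le K\le T$. Replace the checkpoint rows by ones. By Lemma 4, this costs at most $T\sqrt\lambda=o(1)$ in total variation. Add independent uniform noise from $[0,h)$ to each interior $z_{j_l}$. The resulting vector has density proportional to $\prod_lZ_l(x_{l-1},x_l)$, where $Z_l$ belongs to block $l$ and $x_0=x_K=0$. We compare this to the corresponding product $\prod_l\mathcal Z_{h,l}(x_{l-1},x_l)$.

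**Truncation.** Let $A=T^{3/5}\sqrt N$, and let $\mathcal R$ be the region where $|x_l-x_{l-1}|\le A$ for all $l$. Since $T=o(N^{1/4})$, we have $A=o(N^{2/3})$, so Lemma 6 applies on $\mathcal R$.

Call a path *wild* if, within some block, it moves more than $A-1$ from its position at the start of that block. Only wild paths give vectors outside $\mathcal R$. Apply Doob's inequality to $e^{\alpha z_i}/\Phi(\alpha)^i$ with $\alpha=\pm A/(6N)$. By Lemma 5, the free walk is wild in a given block with probability at most $Ce^{-cT^{6/5}}$. The displacement across any other block is independent of this event and has $P_L\le Ch$. Thus wild paths contribute at most $CThe^{-cT^{6/5}}$ in expectation to $\int\prod_lZ_l$. Since $\mathbb E\mathcal Z_{h,l}=p_{L_l}$, the same bound holds for $\int_{\mathcal R^c}\prod_l\mathcal Z_{h,l}$.

By Markov's inequality, both contributions are $o(he^{-T})$ in probability. In contrast, Lemma 1(2) gives $\int\prod_l\mathcal Z_{h,l}=\mathcal Z_h(0,0;0,M)\ge he^{-T}$ with probability $1-o(1)$.

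**Exchange.** Define
$$\rho_l=\mathbf 1_{\mathcal R}\prod_{i\le l}Z_i\prod_{i>l}\mathcal Z_{h,i},\qquad D_l=\frac{\|\rho_l-\rho_{l-1}\|_1}{\|\rho_{l-1}\|_1}.$$
Let $\pi$ be the probability measure obtained from $\rho_{l-1}$ by replacing its $l$th factor with $p=p_{L_l}(x_l-x_{l-1})$ and normalizing. By Jensen's inequality,
$$D_l=\frac{\pi(|Z_l-\mathcal Z_{h,l}|/p)}{\pi(\mathcal Z_{h,l}/p)}\le\pi\big(|Z_l-\mathcal Z_{h,l}|/p\big)\cdot\pi\big(p/\mathcal Z_{h,l}\big).$$
The measure $\pi$ is independent of block $l$. Parts 1 and 2 of Lemma 1 give $\|p/\mathcal Z_{h,l}\|_{L^2}\le C$ at every pair of endpoints. Cauchy–Schwarz and Lemma 6 therefore give $\mathbb ED_l\le C\sqrt h$. Hence $\sum_lD_l\to0$ in probability, and
$$\|\rho_K-\rho_0\|_1\le\Big(\prod_l(1+D_l)-1\Big)\|\rho_0\|_1=o(\|\rho_0\|_1).$$

**Conclusion.** The last two steps show that the two checkpoint vectors are within total variation $o(1)$, and that the polymer is wild with probability $o(1)$. We may therefore couple the paths so that, with probability $1-o(1)$, $|r_{j_l}-NV_T(j_l/N)|\le1$ for all $l$, and $r$ moves by at most $A/h=NT^{3/5}=o(NT^{2/3})$ from the start of each block. Lemma 1(3) completes the proof, because $2^{1/3}NT^{2/3}=4(M/\varepsilon)^{2/3}$. ∎

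### 3.3 Fixed Privacy Parameter

The next result holds no matter how large $m$ is relative to $1/\varepsilon$.

**Theorem 2.** There is $c>0$ such that the following holds for all large $m$ and all $\varepsilon\le1$. Draw $n$ uniformly from any $M$ consecutive integers that are at least $(m/\varepsilon)^3$, and draw $j$ uniformly from $[m]$. Then JointExp satisfies
$$\mathbb P\big[|r_j|\ge c\,m^{3/5}\varepsilon^{-4/5}\big]\ge1/10 .$$

The idea is to compare two parallel polymers to two that cross. The crossing pair never has the larger weight. However, if the errors were small, slightly increasing the weights between the parallel pair would give it the larger weight.

*Proof.* Let
$$R=\lfloor M^{3/5}\lambda^{-4/5}/100\rfloor,\qquad\eta=R/M,\qquad t=1/(100\sqrt{MR}).$$
Index $\omega$ by the integer ranks $i_j=r_j+jn/M$, and define the strip
$$\mathcal S_n=\{(j,i): R/4\le i-jn/M\le3R/4\}.$$
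It has at most $MR$ sites. Let $\omega^s$ be $\omega$ with the weights in $\mathcal S_n$ multiplied by $e^s$. Scaling one weight costs relative entropy $e^s-1-s\le s^2$. By Pinsker's inequality, the laws of $\omega^s$ and $\omega$ are within total variation $0.01$ for $0\le s\le t$.

Define
$$Y_n^s(x,y)=\sum_{i_0=x,\ i_M=y}\ \prod_{j=1}^Me^{-\lambda|i_j-i_{j-1}-n/M|}\prod_{j=1}^m\omega^s(j,i_j).$$
Write $\mathbb E_n$ for expectation under the polymer's law at sample size $n$. Set $g_n=\mathbb E\log Y^0_n(0,n)$ and $\beta_n=\frac1M\mathbb E_n|\{j:|r_j|\ge R/8\}|$. All three depend only on $n \bmod M$.

The step kernel is log-concave, so its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, the same holds for $Y_n^t$. Thus
$$Y_n^t(0,n)\,Y_n^t(R,n+R)\ \ge\ Y_n^t(0,n+R)\,Y_n^t(R,n). \tag{2}$$

For each factor on the left, the derivative of $\log Y^s_n$ in $s$ is the mean number of visits to $\mathcal S_n$ by the corresponding polymer. This is a function of $\omega^s$ with values in $[0,M]$, and at $s=0$ its expectation is at most $M\beta_n$. Each factor on the left therefore has expected logarithm at most
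$$g_n+tM(\beta_n+0.01).$$

On the right, view a path from $0$ to $n+R$ as an error vector $r$ for sample size $n+R$. Then $i_j-jn/M=r_j+j\eta$. The path visits $\mathcal S_n$ at every $j\in[3M/8,5M/8]$ with $|r_j|<R/8$. Jensen's inequality under the polymer for $n+R$ gives
$$\mathbb E\log Y_n^t(0,n+R)\ge g_{n+R}+t\Big(\frac M4-1-M\beta_{n+R}\Big)-\lambda\sum_j\mathbb E_{n+R}\big[|\nabla_j+\eta|-|\nabla_j|\big].$$
For a path from $R$ to $n$, write $i_j-jn/M=r_j+R-j\eta$. This gives the same bound for $Y_n^t(R,n)$, with $n-R$ and $-\eta$ in place of $n+R$ and $\eta$.

Now take expected logarithms in (2) and average over $n\bmod M$. The $g$ terms cancel. Let $\beta$ be the average of $\beta_n$. Since $|x+\eta|+|x-\eta|-2|x|=2(\eta-|x|)_+$, we get
$$2tM\Big(0.24-\frac1M-2\beta\Big)\le\frac{2\lambda}M\sum_{n\bmod M}\ \sum_{j=1}^M\mathbb E_n(\eta-|\nabla_j|)_+ .$$
As $n$ varies, the supports $\mathbb Z-n/M$ of $\nabla_j$ partition $\frac1M\mathbb Z$. By Lemma 4, the right side is at most
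$$4\lambda^2\sum_{k\in\mathbb Z}(\eta-|k|/M)_+=4\lambda^2R^2/M .$$
Hence $2\beta\ge0.24-1/M-200\lambda^2R^{5/2}M^{-3/2}\ge0.238-1/M$. For large $m$ this gives $\beta\ge0.11$, and Lemma 3 transfers the bound to JointExp. ∎

## 4 Other Utility Functions

JointExp's utility links the estimates in a chain, and [9] points to utilities with tree structure as a natural extension. We now show how much any other utility of the ranks can help. Let
$$\mathcal E=\frac1\varepsilon+\frac{m^{1/3}}{\varepsilon^{2/3}} .$$

**Theorem 3.** For large $m$, every rank mechanism has $\|r\|_\infty>\mathcal E/30$ with probability at least $1/6$. Some rank mechanism has $\|r\|_\infty\le C\mathcal E\log^3(m/\varepsilon)$ with probability $1-o(1)$.

The upper bound uses the following lemma, proved in Appendix A.

**Lemma 7.** Let $w\ge5$, let $U$ be uniform on $\{0,\dots,w-1\}^m$, and let $r'\in\Lambda$ be random, with $U$, $r'$, and $\omega$ independent. Let $H$ be the average of $\prod_j\omega(j,r'_j+U_j)$ over $(r',U)$. Then for $|s|\le1$,
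$$\mathbb E\exp\big(s(\log H-\mathbb E\log H)\big)\le\exp(Cs^2m/w).$$

*Proof of Theorem 3.* **Lower bound.** Let $R=\mathcal E/30$, $D=\lfloor2R\rfloor+1\le3R$, and $\mathcal A=\{r\in\Lambda:\|r\|_\infty\le R\}$. The sums
$$Y=\sum_{r\in\mathcal A}W(r)\prod_j\omega(j,r_j),\qquad Y'=\sum_{r\in\mathcal A}W(r)\prod_j\omega(j,r_j+D)$$
use disjoint sets of weights, so they are i.i.d. Moving one data point from above $o_m$ to below $o_1$ adds $1$ to every rank, and it changes $\log W$ by at most $\varepsilon/2$. The box $\mathcal A+D\mathbf 1$ therefore has weight at least $e^{-\varepsilon D/2}Y'$.

Let $t=1/(10\sqrt{mD})$. Multiplying the at most $mD$ weights in $Y$ by $e^t$ multiplies $Y$ by $e^{tm}$. By Pinsker's inequality, it changes their law by at most $0.1$ in total variation. Thus $Y'\ge e^{tm}Y$ with probability at least $0.4$.

If $m\varepsilon\le1$, then $\varepsilon D/2\le0.1$. Otherwise $D\le m^{1/3}\varepsilon^{-2/3}/5$, so $\varepsilon D/2\le tm$. In both cases, the shifted box has weight at least $e^{-0.1}Y$ with probability at least $0.4$. By Lemma 3(1), the mechanism's errors lie outside $\mathcal A$ with probability at least $0.4/(1+e^{0.1})-o(1)>1/6$.

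**Upper bound.** Let $d=\lceil\log_2m\rceil+1$, $\kappa=\varepsilon/(4d)$, and $w=\lceil m^{1/3}\varepsilon^{-2/3}\rceil$. Intersecting the dyadic intervals with $[m]$ gives at most $2m$ distinct nonempty intervals $I$. Each index lies in at most $d$ of them, and each subinterval of $[m]$ is a disjoint union of at most $2d$ of them. Draw independent integers $y_I$ with probabilities proportional to $e^{-\kappa|y_I|}$, draw $U$ as in Lemma 7, and set
$$W(r)=\mathbb P\Big[r^*+U+\sum_Iy_I\mathbf 1_I=r\Big].$$

A swap changes $r$ by plus or minus the indicator of an interval, so it changes $\log W$ by at most $2d\kappa=\varepsilon/2$. Hence $u=(2/\varepsilon)\log W$ defines a rank mechanism with $\Delta_u=1$. We have $W(r^*)\ge w^{-m}(\kappa/3)^{2m}$, and a Chernoff bound gives $W(r)\le C^de^{-\kappa(\|r\|_\infty-w)/2}$. By Lemma 3(2), it suffices to study the polymer.

The polymer is obtained by reweighting the law of $(U,y)$ by $\prod_j\omega(j,r_j)$. After this reweighting, $y_I=k$ has probability proportional to $e^{-\kappa|k|}H_k$, where $H_k$ has the form in Lemma 7. Shifting the rows in $I$ shows that all $H_k$ have the same law. For $s=\frac12\min(1,\sqrt{w/m})$, Lemma 7 and Cauchy–Schwarz give $\mathbb E(H_k/H_0)^s\le C$. Since $\min(1,\sum_ka_k)\le\sum_ka_k^s$ for $a_k\ge0$,
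$$\mathbb P[|y_I|\ge\tau]\le\mathbb E\min\Big(1,\sum_{|k|\ge\tau}e^{-\kappa|k|}\frac{H_k}{H_0}\Big)\le\frac{Ce^{-s\kappa\tau}}{s\kappa}.$$
Take $\tau=C\log(m/\varepsilon)/(s\kappa)$ and a union bound over $I$. With probability $1-o(1)$, we get $\|r\|_\infty\le w+d\tau\le C\mathcal E\log^3(m/\varepsilon)$. ∎

## 5 Future Directions

We showed that random gaps give JointExp the KPZ exponent in a polynomial range of $m$, and that they force polynomial error on every rank mechanism. We conjecture that JointExp's error has order $(m/\varepsilon)^{2/3}$ for all $m\ge\varepsilon^{-2}$, including at fixed $\varepsilon$. Another direction is the case of small samples. There, neighboring quantiles compete for the same gaps, so the rows of the polymer are no longer independent.

## References

1. T. Alberts, K. Khanin, J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.*, 2014; The continuum directed random polymer. *J. Stat. Phys.*, 2014.
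2. M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.
3. Y. Bakhtin, W. Wu. Transversal fluctuations for a first passage percolation model. arXiv:1605.05965.
4. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
5. S. Das, W. Zhu. Short- and long-time path tightness of the continuum directed random polymer. arXiv:2205.05670.
6. D. Dauvergne, J. Ortmann, B. Virág. The directed landscape. arXiv:1812.00309.
7. J. Ding, Z. Zhuang. Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.*, 2024.
8. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
9. J. Gillenwater, M. Joseph, A. Kulesza. Differentially private quantiles. arXiv:2102.08244.
10. D. Huse, C. Henley. Pinning and roughening of domain walls in Ising systems due to random impurities. *Phys. Rev. Lett.*, 1985.
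11. J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, R. Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662.
12. Y. Imry, S. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 1975.
13. H. Kaplan, S. Schnapp, U. Stemmer. Differentially private approximate quantiles. arXiv:2110.05429.
14. A. Krishnan, J. Quastel. Tracy–Widom fluctuations for perturbations of the log-gamma polymer in intermediate disorder. *Ann. Appl. Probab.*, 2018.
15. C. Lalanne, C. Gastaud, N. Grislain, A. Garivier, R. Gribonval. Private quantiles estimation in the presence of atoms. arXiv:2202.08969.
16. C. Licea, C. Newman, M. Piza. Superdiffusivity in first-passage percolation. *Probab. Theory Related Fields*, 1996.
17. F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
18. M. Petermann. Superdiffusivity of directed polymers in random environment. PhD thesis, University of Zürich, 2000.
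19. J. Ransford. Universality of directed polymers in the intermediate disorder regime. arXiv:2304.04871.
20. E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
21. B. Virág, X. Wu. Actions in the Airy line ensemble and convergence to the Airy sheet. arXiv:2511.11207.
22. X. Wu. The KPZ equation and the directed landscape. arXiv preprint, 2023.

## A Full Proofs

We begin with the reduction to independent weights.

*Proof of Lemma 3.* Let $F$ be the CDF of $f$, and let $x_1<\dots<x_n$ be the data. The spacings of the uniform sample $F(x_i)$ can be written as $E_i/\Sigma$, where $E_0,\dots,E_n$ are i.i.d. mean-one exponential variables and $\Sigma$ is their sum. For $0<i<n$, it follows that $x_{i+1}-x_i=E_i/(\Sigma f(x_i'))$ for some $x_i'\in[x_i,x_{i+1}]$.

Since $mw_0/n=O(n^{-1/3}\log^3n)=o(1)$, the windows $\{i:|i-q_jn|\le w_0\}$ are disjoint and avoid $0$ and $n$. Set $\omega(j,i-q_jn)=E_i$ in window $j$, and draw the other weights independently. With probability $1-o(1)$, we have $n/2\le\Sigma\le2n$, and the $E_i$ in each window sum to at most $6w_0$. Then $f$ varies by a factor $1+O(w_0/n)$ across each window. The volume belonging to $r$ is a product of one gap from each window, which proves part 1.

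For part 2, it remains to show that both distributions put mass $o(1)$ on $\|r\|_\infty>w_0$. Let $\kappa=c\varepsilon/\log m$, so that $\kappa w_0\ge cm\log^2n$. With probability $1-o(1)$, every $\omega(j,r^*_j)$ is at least $n^{-1/2}$, and the corresponding gaps are at least $n^{-2}$. The mechanism's mass outside the box is then at most $(b-a)^mn^{(C+2)m}e^{-\kappa w_0}=o(1)$.

For the polymer, the expected weight outside the box is at most
$$W(r^*)\,n^{Cm}\sum_{k\ge w_0}(2k+3)^me^{-\kappa k}=o\big(W(r^*)n^{-m}\big).$$
The weight of $r^*$ is at least $W(r^*)n^{-m}$, so Markov's inequality finishes the proof. ∎

Next, we prove the local limit estimate.

*Proof of Lemma 5.* The steps lie in $h(\mathbb Z+\theta)$ for some $\theta\in[0,1)$. Let $\psi_\theta(x)=e^{-\theta x}/(1-e^{-x})$. For complex $|x|\le4$, this equals $1/x+1/2-\theta+O(|x|)$, uniformly in $\theta\in[0,1]$. Summing two geometric series gives
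$$\sum_ue^{-\sqrt2|u|+\zeta u}=\psi_\theta\big(h(\sqrt2-\zeta)\big)+\psi_{1-\theta}\big(h(\sqrt2+\zeta)\big).$$
The constant terms cancel. For $|\Re\zeta|\le1$ and $|\Im\zeta|\le\pi/h$, we obtain
$$\Phi(\zeta)=(1-\zeta^2/2)^{-1}+O\big(h^2(1+|\zeta|)\big). \tag{3}$$
On the unit disk, $\chi(\zeta)=\log[(1-\zeta^2/2)\Phi(\zeta)]$ is analytic, is $O(h^2)$, and vanishes at $0$. Thus $\chi(\zeta)=O(h^2|\zeta|)$, which proves the first claim.

For $|\alpha|\le1/2$, we have $|1-(\alpha+is)^2/2|\ge(1-\alpha^2/2)(1+s^2/2)$. It follows that
$$|\Phi(\alpha+is)|\le\Phi(\alpha)e^{-c\min(s^2,1)}\ \text{ for }|s|\le\pi/h,\qquad\int_{-\pi/h}^{\pi/h}|\Phi(\alpha+is)|\,ds\le C. \tag{4}$$
Indeed, for $|s|\le1/4$ we use $\Re\chi(\alpha+is)-\chi(\alpha)=O(h^2s^2)$, which holds because $\chi'(\alpha)$ is real and $\chi''=O(h^2)$. The remaining range and the integral follow directly from (3).

By Fourier inversion, with $\zeta=\alpha+is$,
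$$2\pi e^{\alpha z}|P_\ell(z)-p_\ell(z)|\le\int_{\mathbb R}\big|\Phi(\zeta)^\ell\mathbf 1\{|s|\le\pi/h\}-e^{\ell\zeta^2/2}\big|\,ds .$$
Where $|s|\le\frac12\ell^{-1/3}$, the first claim and $\ell h^2\le3$ give $\Phi(\zeta)^\ell=e^{\ell\zeta^2/2}(1+O(\ell^{-1/3}))$. This range contributes $O(\ell^{-5/6}e^{\ell\alpha^2/2})$. Elsewhere, apply the first bound in (4) to $\ell-1$ factors and the second to the last factor. Together with the Gaussian tail, this contributes $O(e^{-c\ell^{1/3}}e^{\ell\alpha^2/2})$. ∎

We can now compare the two models on one block.

*Proof of Lemma 6.* Take the block to start at time $0$. Give the site $z$ of row $i$ the cell $[i,i+1)\times[z,z+h)$. Split each row into groups of $B=\lceil1/h\rceil$ consecutive sites, and let $\langle z\rangle$ be the first site in the group of $[z]$. For each group, let $S$ be the standardized sum of its weights and $G$ the standardized white noise in its cells. Couple $S$ and $G$ by Lemma 2, independently across groups.

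For points $(t,z)$ and $(t',z')$, let $s=t'-t>0$ and $\ell=\lfloor t'\rfloor-\lfloor t\rfloor$. Define three *links* between the points:
$$p_s(z'-z),\qquad P_\ell([z']-[z]),\qquad p_\ell(\langle z'\rangle-\langle z\rangle).$$
The last two are $0$ when $\ell=0$. Let $F_k^1,F_k^2,F_k^3$ be the products of the respective links along $(0,x),(t_1,z_1),\dots,(t_k,z_k),(L,y)$, viewed as functions of the $k$ time-ordered middle points.

The $k$th term of $\mathcal Z_h$ is $h^{k/2}$ times the Wiener integral of $F^1_k$. Writing $\omega=1+(\omega-1)$, the $k$th term of $Z$ is $h^k\sum F_k^2\prod(\omega-1)$, summed over $k$-tuples of sites. Because cells have area $h$, each construction maps a kernel $F$ to a variable with $L^2$ norm $h^{k/2}\|F\|$.

Applied to $F^3_k$, the two constructions give the same multilinear polynomial, in the variables $G$ and $S$ respectively. The differences $\prod S-\prod G$ for distinct tuples of groups are orthogonal. Each has second moment $2(1-(\mathbb E[SG])^k)\le Ckh$. Therefore
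$$\|Z-\mathcal Z_h\|_{L^2}\le\sum_{k\ge0}h^{k/2}\Big(\|F_k^1-F_k^3\|+\|F_k^2-F_k^3\|+C\sqrt{kh}\,\|F_k^3\|\Big). \tag{5}$$

**Link estimates.** Let $v=(y-x)/L$, so that $|v|\le\frac14L^{-1/3}$. Multiply each link by $e^{v(z'-z)-sv^2/2}$. This multiplies each kernel by $p_L(0)/p_L(y-x)$, and it turns the first link into $p_s(u)$, where $u=z'-z-vs$. Define
$$Q_s(u)=p_s(u)+(1+s)^{-1/2}e^{-c|u|/\sqrt{1+s}} .$$
We claim that the other two links, after this multiplication, are within $C(1+s)^{-1/3}Q_s(u)$ of $p_s(u)$.

Lemma 5 with $\alpha=v\pm\frac14\ell^{-1/2}$ gives, at lattice points $\bar z$,
$$e^{v\bar z-\ell v^2/2}P_\ell(\bar z)=p_\ell(\bar z-v\ell)+O\big(\ell^{-5/6}e^{-|\bar z-v\ell|/(4\sqrt\ell)}\big).$$
Rounding moves times and positions by $O(1)$. It therefore changes the multiplier by a factor $1+O(|v|)$, and $|v|\le C(1+s)^{-1/3}$. For $s\ge2$, it changes the Gaussian by $O(s^{-1}e^{-c|u|/\sqrt s})$. For $s<2$, the claim only asks that each link be $O(Q_s(u))$, which follows from the same display. This proves the claim.

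**Integration.** We have $\|Q_s\|_2^2\le Cs^{-1/2}$ and $\|Q_s\|_\infty^2\le C/s$. Let $s_0,\dots,s_k$ be the durations of the links. Use the supremum bound for the longest link, whose duration is at least $L/(k+1)$, and the $L^2$ bound for the others. The spatial integral of $\prod_iQ_{s_i}^2$ is then at most $C^{k+1}L^{-1/2}\prod_is_i^{-1/2}$. The time integral is a Dirichlet integral:
$$\int_{s_0+\dots+s_k=L}\prod_is_i^{-1/2}=\frac{\pi^{(k+1)/2}L^{(k-1)/2}}{\Gamma(\frac{k+1}2)} .$$

A difference of two kernels telescopes into $k+1$ terms. After squaring, each term carries an extra factor $(1+s_i)^{-2/3}$. This gains $L^{-1/2}$ in the time integral, up to a factor $C^{k+1}$. For $k=0$ the gain is immediate, and for $k\ge1$ it follows from
$$\int_0^L(1+s)^{-2/3}s^{-1/2}(L-s)^{k/2-1}ds\le CL^{k/2-1}.$$
Set $b_k=C^{k+1}(L/N)^{k/2}p_L(y-x)^2/\Gamma(\frac{k+1}2)$. For all $L\le3N$ and $i,i'\in\{1,2,3\}$, we have shown that
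$$h^k\|F_k^i\|^2\le b_k,\qquad h^k\|F^i_k-F^{i'}_k\|^2\le L^{-1/2}b_k .$$
If $L\ge N$, then $L^{-1/2}\le h$, and (5) gives the first claim. If $L\le N$, then $\operatorname{Var}Z(0,0)\le\sum_{k\ge1}b_k$ gives the second. ∎

Finally, we prove the concentration bound from Section 4.

*Proof of Lemma 7.* Condition on all rows except row $j$. Then $H$ is a constant times $S=\sum_xa_x\omega(j,x)$, where $\sum_xa_x=1$. Averaging over $U_j$ ensures that $0\le a_x\le1/w$. Hence $\mathbb E(S-1)^4\le C/w^2$. Also $\mathbb Ee^{-uS}\le(1+u/5)^{-5}$ for $u\ge0$, so
$$\mathbb ES^{-4}=\frac16\int_0^\infty u^3\,\mathbb Ee^{-uS}\,du\le C .$$

Let $J=\log S$. Since $J^2e^{|J|}\le(S-1)^2(1+S^{-2})$, Cauchy–Schwarz gives $\mathbb E[J^2e^{|J|}]\le C/w$. For $|s|\le1$, we have $e^{sJ}\le1+sJ+s^2J^2e^{|J|}$, and therefore
$$\mathbb Ee^{s(J-\mathbb EJ)}\le e^{Cs^2/w}.$$

Now reveal the rows in order. The $j$th martingale difference of $\log H$ is the average, over the later rows, of $J$ minus its mean over row $j$. By Jensen's inequality, it obeys the same bound given the earlier rows. Multiplying these $m$ bounds proves the lemma. ∎
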